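# Sharp spectral-norm convergence conditions for the shift-splitting fixed point iteration method for generalized absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the shift-splitting fixed point iteration (FPI-SS) method of Li, Li and Dou for $Ax-B|x|=b$, with shift $\alpha>0$ and relaxation parameter $\omega>0$. If $A$ is positive stable and $\|A^{-1}B\|<1$, we give an interval of convergent values of $\omega$ for every shift. This condition is strictly weaker than those of Li, Li and Dou and of Li, Chen and Han. It is the weakest condition for uniform linear convergence that uses only spectral norms of the form $\|f(A)\|$ and $\|f(A)B\|$. If $A$ is symmetric positive definite and $\|A^{-1}B\|\le 1$, the method converges linearly on every solvable equation, uniquely solvable or not, provided $\omega<2\alpha/(\alpha+\|B\|)$. If $B$ is also symmetric, this inequality is necessary. For commuting symmetric $A$ and $B$ we find the exact worst-case convergence factor. We obtain the parameters that minimize it for symmetric absolute value equations with $\lambda_{\min}(A)>1$ and for suitably scaled symmetric positive definite linear complementarity problems.

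**Keywords** Generalized absolute value equation · Shift-splitting · Fixed point iteration · Convergence region · Optimal parameters

**Mathematics Subject Classification** 65F10 · 65H10 · 90C33

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the generalized absolute value equation (GAVE) of Rohn [1] asks for $x\in\mathbb R^n$ with

$$Ax-B|x|=b,\tag{1}$$

where the absolute value acts on each component. The case $B=I$ is the absolute value equation (AVE)

$$Ax-|x|=b.\tag{2}$$

A main source of such equations is the linear complementarity problem (LCP) with matrix $M$ and vector $q$. It is equivalent to (1) with $A=M+I$, $B=M-I$ and $b=q$; see [2, 3].

Stationary methods for these equations include the Picard iteration [4], the SOR-like iteration [5] and the fixed point iteration (FPI) [6]. Li, Li and Dou [7] combined the FPI method with the shift-splitting of Bai, Yin and Su [8]. The resulting FPI-SS method has a shift $\alpha>0$ and a relaxation parameter $\omega>0$. Put

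$$\delta=\|(\alpha I+A)^{-1}(\alpha I-A)\|,\qquad \beta=2\|(\alpha I+A)^{-1}B\|,\qquad \gamma=|1-\omega|.$$

The main theorem of [7] states that the method converges on a uniquely solvable GAVE if

$$\delta+\beta<1\quad\text{and}\quad 0<\omega<\frac{2}{1+\delta+\beta}.\tag{3}$$

Its proof bounds the errors by powers of the matrix

$$L=\begin{pmatrix}\delta&\beta\\ \omega\delta&\omega\beta+\gamma\end{pmatrix},$$

and every convergence condition in [7] implies $\rho(L)<1$. The choice of optimal parameters is left open there.

The best general result known to us is due to Li, Chen and Han [9, Corollary 2], who credit the inequalities involved to Song and Song [10]. For the FPI-SS method it gives unique solvability and convergence when $\rho(L)<1$, that is, when

$$\delta+\beta<1\quad\text{and}\quad 0<\omega<\frac{2(1-\delta)}{1-\delta+\beta}.\tag{4}$$

For $\omega=1$ and symmetric positive definite (SPD) $A$, Li and Yin [11, Theorem 3.3] proved convergence if $\|B\|<\lambda_{\min}(A)$ and $\alpha>\|B\|+(\lambda_{\max}(A)-\lambda_{\min}(A))/2$; see also [12]. For the AVE, Liu, Luo, Chen and Han [13] minimized bounds analogous to $\rho(L)$ for the FPI and SOR-like methods. Solvable AVEs with $\|A^{-1}\|\le1$ were treated by a Douglas–Rachford method in [14].

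The requirement $\delta+\beta<1$ is restrictive. On the test problems of [7] it fails for every $\alpha$, as we show in Section 5. In this paper we remove it and prove the following results.

- If $A$ is positive stable and $\|A^{-1}B\|<1$, then every $\alpha>0$ has an interval of convergent values of $\omega$. The resulting region contains (4) and cannot be enlarged using only the norms $\|f(A)\|$ and $\|f(A)B\|$, in the sense of Remark 2 (Theorem 1).
- If $A$ is SPD and $\|A^{-1}B\|\le1$, then the method converges for every solvable right-hand side and all initial vectors provided
$$0<\omega<\frac{2\alpha}{\alpha+\|B\|}.\tag{5}$$
If $B$ is also symmetric, (5) is necessary and sufficient (Theorem 2).
- If $A$ and $B$ are symmetric and commute, the worst-case convergence factor of the nonlinear iteration has a closed form (Theorem 3).
- If $A$ is SPD and $0<\|A^{-1}B\|<1$, we find the best parameters that can be chosen from $\lambda_{\min}(A)$, $\lambda_{\max}(A)$, $\|B\|$ and $\|A^{-1}B\|$. They are optimal for each individual AVE of this kind, and for each suitably scaled LCP of this kind (Theorem 4 and Corollary 2).

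Some of our tools are classical. Lemma 2 is an instance of the small-gain theorem [15], whose relatives are used to analyze algorithms in [16]. The converse part of Theorem 1 follows the idea of the complex stability radius [17]. In Theorem 2, the passage from an energy inequality to a linear rate is the usual error-bound argument based on [18].

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\rho(\cdot)$ is the spectral radius, $\operatorname{sp}(\cdot)$ is the spectrum, and $^{\mathrm H}$ is the conjugate transpose. A matrix is *positive stable* if its eigenvalues have positive real parts. It is *positive definite* if its symmetric part is SPD. For nonsingular $A$ we write $\nu=\|A^{-1}B\|$.

Section 2 recalls the method and sets up its error equations. Section 3 proves the convergence theorems, and Section 4 treats the convergence factor and the optimal parameters. Section 5 gives examples, and Section 6 concludes.

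## 2 The shift-splitting fixed point iteration (FPI-SS) method

The method applies the splitting $A=\frac12(\alpha I+A)-\frac12(\alpha I-A)$ to the system $Ax-By=b$, $y=|x|$.

**Algorithm 1** (The FPI-SS method [7]). Choose $\alpha,\omega>0$ with $\alpha I+A$ nonsingular, and choose $x^{(0)},y^{(0)}\in\mathbb R^n$. For $k=0,1,\dots$ compute

$$\begin{cases}(\alpha I+A)x^{(k+1)}=(\alpha I-A)x^{(k)}+2(By^{(k)}+b),\\ y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|.\end{cases}\tag{6}$$

These assumptions on $\alpha$ and $\omega$ remain in force. We call a sequence $(x^{(k)},y^{(k)})$ generated by (6) an *orbit*. The constant orbits are exactly the pairs $(x^*,|x^*|)$ with $x^*$ a solution of (1). Put

$$p=1-\omega,\quad \tau=\frac{2-\omega}{\omega},\quad C=(\alpha I+A)^{-1}(\alpha I-A),\quad K=2(\alpha I+A)^{-1}B.$$

Then $\tau>-1$ and $\omega=2/(1+\tau)$, and (5) is equivalent to $\alpha\tau>\|B\|$.

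For two orbits with the same $b$, let

$$e_k=x^{(k)}-\tilde x^{(k)},\qquad w_k=y^{(k)}-\tilde y^{(k)},\qquad u_k=|x^{(k)}|-|\tilde x^{(k)}|.$$

These differences satisfy

$$e_{k+1}=Ce_k+Kw_k,\qquad w_{k+1}=pw_k+\omega u_{k+1},\qquad \|u_k\|\le\|e_k\|.\tag{7}$$

The *worst-case convergence factor* $\mathcal R=\mathcal R(\alpha,\omega)$ is the infimum of all $r>0$ for which there is a constant $c$ with

$$\|(e_k,w_k)\|\le c\,r^k\|(e_0,w_0)\|\tag{8}$$

for all $k$, all $b$ and all pairs of orbits.

If $\mathcal R<1$, then (1) has a unique solution $x^*$ for every $b$, and every orbit converges R-linearly to $(x^*,|x^*|)$. Indeed, (8) applied to an orbit and its shift shows that the orbit is a Cauchy sequence. Applied to constant orbits, it gives uniqueness. We call the property $\mathcal R<1$ *uniform linear convergence*.

For $z\in\mathbb C$ define

$$P(z)=(z-p)\big(z(\alpha I+A)-(\alpha I-A)\big),\qquad G(z)=2\omega zP(z)^{-1}B=\frac{\omega z}{z-p}(zI-C)^{-1}K,\tag{9}$$

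where $G$ is defined for $z\notin\{p\}\cup\operatorname{sp}(C)$. Substitution gives

$$G\Big(\frac{1+s}{1-s}\Big)=\frac{1-s^2}{1+\tau s}(A+\alpha sI)^{-1}B,\qquad G(-1)=-\frac{B}{\alpha\tau}.\tag{10}$$

Finally, let

$$\Sigma=\{p\}\cup\operatorname{sp}(C)\cup\{z:\|G(z)\|\ge1\},\qquad r_*=\max_{z\in\Sigma}|z|.$$

Equivalently, $z\in\Sigma$ if and only if the Hermitian matrix

$$W(z)=P(z)P(z)^{\mathrm H}-4\omega^2|z|^2BB^{\mathrm T}$$

is not positive definite. Hence $\Sigma$ is nonempty and compact. If $z_0\in\Sigma$ and $|z_0|=r_*$, then $W(z_0)$ is a limit of positive definite matrices, and so it is singular.

## 3 Convergence of the FPI-SS method

We begin with four lemmas. The first two bound $\mathcal R$ from below and from above.

**Lemma 1** *Suppose that $P(z)-2\omega zB$ or $P(z)+2\omega zB$ is singular. Then $\mathcal R\ge|z|$. If $|z|\le1$, then for some $b$ there is an orbit whose difference from a constant orbit is $\operatorname{Re}(z^k\phi)$, where $\phi\ne0$, and $\phi$ is real if $z$ is real.*

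*Proof* Take $x^*=\pm(1,\dots,1)^{\mathrm T}$ and $b=Ax^*-B|x^*|$. Near $(x^*,|x^*|)$ the map (6) is affine with matrix

$$J_\pm=\begin{pmatrix}C&K\\ \pm\omega C&pI\pm\omega K\end{pmatrix}.$$

Block row elimination gives

$$\det(zI-J_\pm)=\det\big((z-p)(zI-C)\mp\omega zK\big),$$

so $z$ is an eigenvalue of $J_+$ or $J_-$. For each $k$, the $k$-fold iterate is affine with matrix $J_\pm^k$ near the fixed point. Thus (8) implies $\|J_\pm^k\|\le cr^k$ for all $k$, and hence $|z|\le r$. For the last claim, take a sufficiently small eigenvector $\phi$. ∎

**Lemma 2** *We have $\mathcal R\le r_*\le\rho(L)$.*

*Proof* Let $r>r_*$. Then $r>\max\{|p|,\rho(C)\}$ and $g:=\max_{|z|=r}\|G(z)\|<1$. Put $F_0=0$ and $F_m=\sum_{i=0}^{m-1}p^iC^{m-1-i}K$. Solving (7) gives

$$w_k=p^kw_0+\omega\sum_{j=1}^kp^{k-j}u_j,\qquad e_k=C^ke_0+F_kw_0+\omega\sum_{j=1}^kF_{k-j}u_j.$$

The series $\omega\sum_mF_mz^{-m}$ converges absolutely to $G(z)$ on $|z|=r$. By Parseval's identity, convolution with $(\omega r^{-m}F_m)_m$ has norm at most $g$ on $\ell^2$.

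Apply this to the sequence $(r^{-j}u_j)_{1\le j\le N}$, and put $E_N^2=\sum_{k=0}^Nr^{-2k}\|e_k\|^2$. Since $\|u_j\|\le\|e_j\|$, we get

$$E_N\le c_1\|(e_0,w_0)\|+gE_N,$$

where $c_1$ does not depend on $N$, $b$ or the orbits. Hence $\|e_k\|\le c_1(1-g)^{-1}r^k\|(e_0,w_0)\|$. As $|p|<r$, the formula for $w_k$ gives a bound of the same form. This proves $\mathcal R\le r_*$.

The characteristic polynomial of $L$ is $(t-\delta)(t-\gamma)-\omega\beta t$, so $\rho(L)\ge\max\{\delta,\gamma\}$. For $|z|>\rho(L)$, formula (9) gives

$$\|G(z)\|\le\frac{\omega\beta|z|}{(|z|-\gamma)(|z|-\delta)}<1.$$

Thus $r_*\le\rho(L)$. ∎

The next lemma is an exact energy identity for symmetric $A$.

**Lemma 3** *Let $A$ be SPD. For two orbits with the same $b$, put*

$$v_k=(\alpha I-A)e_k+Bw_k,\qquad V_k=\alpha^{-1}v_k^{\mathrm T}A^{-1}v_k+\tau\|w_k\|^2.$$

*Write $\bar w=(w_{k+1}+w_k)/2$ and $\Delta w=(w_{k+1}-w_k)/2$, and define $\bar v$ and $\Delta v$ in the same way. Then*

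$$\begin{aligned}\tfrac12(V_k-V_{k+1})={}&\big(\|e_{k+1}\|^2-\|u_{k+1}\|^2\big)+\big(\|\bar w\|^2-\|A^{-1}B\bar w\|^2\big)\\&+\big(\tau^2\|\Delta w\|^2-\alpha^{-2}\|B\Delta w\|^2\big)+\|\alpha^{-1}B\Delta w-A^{-1}\Delta v\|^2.\end{aligned}\tag{11}$$

*Proof* Write $e=e_{k+1}$, $s=\alpha^{-1}B\Delta w$ and $t=A^{-1}B\bar w$. By (6),

$$v_k=(\alpha I+A)e-Bw_k,\qquad v_{k+1}=(\alpha I-A)e+Bw_{k+1},\qquad u_{k+1}=\tau\Delta w+\bar w.$$

Hence $\alpha^{-1}\bar v=e+s$ and $A^{-1}\Delta v=t-e$. Since $A$ is symmetric,

$$\tfrac12(V_{k+1}-V_k)=2(e+s)^{\mathrm T}(t-e)+2\tau\bar w^{\mathrm T}\Delta w.$$

Now (11) follows from the two identities

$$2(e+s)^{\mathrm T}(t-e)=\|s\|^2+\|t\|^2-\|e\|^2-\|e+s-t\|^2,$$

$$2\tau\bar w^{\mathrm T}\Delta w=\|u_{k+1}\|^2-\tau^2\|\Delta w\|^2-\|\bar w\|^2.\qquad∎$$

**Lemma 4** *Let $F:\mathbb R^N\to\mathbb R^N$ be continuous.*

(1) [18] *If $F$ is piecewise affine with finitely many polyhedral pieces and has a zero, then there are $c,\eta>0$ such that $\operatorname{dist}(\zeta,F^{-1}(0))\le c\|F(\zeta)\|$ whenever $\|F(\zeta)\|\le\eta$.*

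(2) [19, Chapter 12] *If $F$ is monotone, that is, $(F(\zeta)-F(\zeta'))^{\mathrm T}(\zeta-\zeta')\ge0$ for all $\zeta,\zeta'$, then the closure of its range is convex.*

We can now state the general convergence theorem. When $A$ is positive stable and $\nu<1$, define $\tau_*(\alpha)\ge0$ by

$$\tau_*(\alpha)^2=\sup_{t>0}\frac{(1+t^2)^2\,\|(A+\mathrm i\alpha tI)^{-1}B\|^2-1}{t^2}.\tag{12}$$

The quotient is continuous in $t$. It tends to $-\infty$ as $t\to0$ and to $\|B\|^2/\alpha^2$ as $t\to\infty$. So the supremum is attained in $(0,\infty]$, and $\|B\|/\alpha\le\tau_*(\alpha)<\infty$ for every $\alpha>0$.

**Theorem 1** *Let $A,B\in\mathbb R^{n\times n}$.*

(1) *The inequality $r_*<1$ holds if and only if*

$$A\text{ is positive stable},\qquad \|A^{-1}B\|<1,\qquad 0<\omega<\frac{2}{1+\tau_*(\alpha)}.\tag{13}$$

*Under (13), the GAVE (1) has a unique solution for every $b$. The FPI-SS method converges to it from all initial vectors, with $\mathcal R\le r_*<1$.*

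(2) *There is an orthogonal $Q\in\mathbb R^{2n\times2n}$ such that the pair*

$$\widehat A=\operatorname{diag}(A,A),\qquad \widehat B=\operatorname{diag}(B,B)\,Q$$

*has worst-case convergence factor exactly $r_*$ for the same $\alpha$ and $\omega$. In particular, this factor is at least $1$ whenever (13) fails.*

*Proof* (1) We have $r_*<1$ if and only if $|p|<1$, $\rho(C)<1$ and $\|G(z)\|<1$ on $|z|=1$. Here sufficiency follows from the maximum principle, because $G$ is then analytic on $|z|\ge1$ and vanishes at infinity.

The condition $|p|<1$ means $\tau>0$, and $\rho(C)<1$ means that $A$ is positive stable. By conjugation it is enough to test $G$ at the points $z=(1+\mathrm it)/(1-\mathrm it)$ with $t\in[0,\infty]$. By (10), the test at $t=0$ is $\nu<1$. The test at $t\in(0,\infty]$ says that the quotient in (12) is less than $\tau^2$. Since the supremum is attained, these tests together say $\tau>\tau_*(\alpha)$. This proves the equivalence, and Lemma 2 gives the remaining claims.

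(2) Choose $z_0\in\Sigma$ with $|z_0|=r_*$, and $v\ne0$ with $W(z_0)v=0$. The vectors

$$a=P(z_0)^{\mathrm H}v,\qquad d=2\omega\bar z_0B^{\mathrm T}v$$

have equal norms. Hence $Ud=a$ for a unitary matrix $U=U_1+\mathrm iU_2$ with $U_1,U_2$ real. The matrix

$$Q^{\mathrm T}=\begin{pmatrix}U_1&U_2\\-U_2&U_1\end{pmatrix}$$

is orthogonal and maps $(d,\mathrm id)$ to $(a,\mathrm ia)$. Therefore $(v,\mathrm iv)$ lies in the kernel of

$$\big(\operatorname{diag}(P(z_0),P(z_0))-2\omega z_0\widehat B\big)^{\mathrm H}.$$

By Lemma 1, the factor of $(\widehat A,\widehat B)$ is at least $r_*$. This pair has the same set $\Sigma$ as $(A,B)$, so Lemma 2 gives equality. ∎

**Remark 1** Since $r_*\le\rho(L)$, each of (3) and (4) implies (13). The converse is false. The inequality $\delta<1$ forces $A$ to be positive definite, whereas (13) admits every positive stable $A$ with $\nu<1$, and every shift.

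**Remark 2** For every rational function $f$ with no pole in $\operatorname{sp}(A)$, we have

$$\|f(\widehat A)\|=\|f(A)\|,\qquad \|f(\widehat A)\widehat B\|=\|f(A)B\|.$$

Consider any sufficient condition for uniform linear convergence that is valid in all dimensions and involves only $\alpha$, $\omega$ and such norms. Conditions (3) and (4) are examples. By Theorem 1(2), every such condition implies (13).

For positive definite $A$, the supremum in (12) has an explicit bound.

**Corollary 1** *Let $A$ be positive definite with symmetric part $H$ and skew-symmetric part $S$, and let $\nu<1$. Put*

$$\theta=\frac{\|S\|}{\sqrt{\lambda_{\min}(H)^2+\|S\|^2}},\qquad \tau_1=\left[\frac1{1-\theta}\left(\frac{\|B\|^2}{\alpha^2}+\frac{\theta^2\alpha^2\|A^{-1}\|^2}{1-\nu^2}\right)\right]^{1/2}.$$

*Then $\tau_*(\alpha)\le\tau_1$, so $\mathcal R<1$ for all $\alpha>0$ and $0<\omega<2/(1+\tau_1)$. If $A$ is symmetric, then $\tau_*(\alpha)=\|B\|/\alpha$.*

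*Proof* Fix $t>0$ and a unit vector $v\in\mathbb C^n$. Put

$$g=\|A^{\mathrm T}v\|,\quad m=\|B^{\mathrm T}v\|,\quad h=|\operatorname{Im}v^{\mathrm H}A^{\mathrm T}v|,\quad N=\|(A^{\mathrm T}-\mathrm i\alpha tI)v\|.$$

Then $m\le\min\{\nu g,\|B\|\}$ and $g\|A^{-1}\|\ge1$. Also $h\le\|S\|$ and $g^2\ge\lambda_{\min}(H)^2+h^2$, so $h\le\theta g$. Hence $N^2\ge g^2-2\theta g\alpha t+\alpha^2t^2$. Two applications of Young's inequality give

$$N^2\ge\nu^2g^2+\alpha^2t^2-\frac{\theta^2\alpha^2t^2}{1-\nu^2},\qquad N^2\ge(1-\theta)(g^2+\alpha^2t^2).$$

Add $\tau_1^2t^2$ times the second inequality to the first. This yields

$$(1+\tau_1^2t^2)N^2\ge m^2+\Big(\alpha^2+\frac{\|B\|^2g^2}{\alpha^2}\Big)t^2+\|B\|^2t^4\ge(1+t^2)^2m^2,$$

because the coefficient of $t^2$ is at least $2\|B\|g\ge2m^2$. Since $\|(A+\mathrm i\alpha tI)^{-1}B\|=\max_v m/N$, we obtain $\tau_*(\alpha)\le\tau_1$. If $S=0$, then $\tau_1$ equals the lower bound $\|B\|/\alpha$. ∎

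For SPD $A$, the energy identity reaches the boundary case $\nu=1$, in which (1) may have many solutions. It also helps to show that (5) is necessary for each individual symmetric pair.

**Theorem 2** *Let $A$ be SPD and let $B\in\mathbb R^{n\times n}$ satisfy $\|A^{-1}B\|\le1$.*

(1) *If $0<\omega<2\alpha/(\alpha+\|B\|)$ and the GAVE (1) has a solution, then every orbit converges R-linearly to $(x^*,|x^*|)$ for some solution $x^*$.*

(2) *If $B$ is symmetric and $\omega\ge2\alpha/(\alpha+\|B\|)$, then there is a $b$ for which (1) has a solution and some orbit does not converge. If also $\omega\le2$, this orbit can be chosen to have period two.*

*Proof* (1) Define

$$\Pi(x,y)=\big((\alpha I-A)x+By,\;y\big),\qquad \Psi(s,y)=\big(x^+,\;py+\omega|x^+|\big),$$

where $x^+=(\alpha I+A)^{-1}(s+By+2b)$. One step of (6) is the map $\Psi\circ\Pi$. Thus $\zeta_k=\Pi(x^{(k)},y^{(k)})$ satisfies $\zeta_{k+1}=\Phi(\zeta_k)$, where $\Phi=\Pi\circ\Psi$ is continuous and piecewise affine.

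If $\Phi(\zeta)=\zeta$, then $\Psi(\zeta)$ is a fixed point of $\Psi\circ\Pi$. It follows that the fixed point set $Z$ of $\Phi$ consists of the points $\Pi(x^*,|x^*|)$ with $x^*$ a solution. This set is closed and nonempty.

Since $\tau>0$, the formula $\|(s,y)\|_V^2=\alpha^{-1}s^{\mathrm T}A^{-1}s+\tau\|y\|^2$ defines a norm. Apply Lemma 3 to the given orbit and a constant orbit. The first two terms on the right of (11) are nonnegative. As $\alpha\tau>\|B\|$, the last two terms form a positive definite quadratic form in $(\Delta v,\Delta w)=(\zeta_{k+1}-\zeta_k)/2$. So there is $c_0>0$ with

$$\|\zeta_{k+1}-\zeta\|_V^2\le\|\zeta_k-\zeta\|_V^2-c_0\|\zeta_{k+1}-\zeta_k\|_V^2\qquad\text{for all }\zeta\in Z.\tag{14}$$

In particular, $\zeta_{k+1}-\zeta_k\to0$.

Let $d_k$ be the distance from $\zeta_k$ to $Z$ in this norm. Lemma 4(1), applied to $\zeta\mapsto\zeta-\Phi(\zeta)$, gives $d_k\le c_1\|\zeta_{k+1}-\zeta_k\|_V$ for all large $k$. We may assume $c_1^2>c_0$. For these $k$, (14) yields

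$$d_{k+1}^2\le(1-c_0/c_1^2)\,d_k^2,\qquad \|\zeta_{k+1}-\zeta_k\|_V\le d_k/\sqrt{c_0}.$$

Hence $\zeta_k$ converges R-linearly to a point of $Z$. The claim follows because $(x^{(k+1)},y^{(k+1)})=\Psi(\zeta_k)$ and $\Psi$ is Lipschitz.

(2) Now $\alpha\tau\le\|B\|$. We distinguish two cases.

*Case 1: $\alpha|\tau|\le\|B\|$.* This includes all the values $\omega\le2$ under consideration. Choose a real $g\ne0$ with $Bg=\mu g$ and $|\mu|=\|B\|$, and put $d=-\mu g/\alpha$. There is $t\in[-1,1]$ with $\tau g=td$. Define

$$b=(tA-B)|d|,\qquad x^{(k)}=t|d|+(-1)^kd,\qquad y^{(k)}=|d|+(-1)^kg.$$

The iteration (6) can be written as

$$\alpha\frac{x^{(k+1)}-x^{(k)}}2+A\frac{x^{(k+1)}+x^{(k)}}2=By^{(k)}+b,\qquad \tau\frac{y^{(k+1)}-y^{(k)}}2+\frac{y^{(k+1)}+y^{(k)}}2=|x^{(k+1)}|.$$

The first equation holds because $Bg=-\alpha d$. The second holds because $\big|t|d|\pm d\big|=|d|\pm td$ for $|t|\le1$. So we have a nonconstant orbit of period two.

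It remains to show that (1) is solvable for this $b$. The map $F(x)=x-A^{-1}B|x|$ is monotone, since $\nu\le1$. Its range is a finite union of finitely generated cones and is therefore closed. By Lemma 4(2), the range is convex. It thus contains $\frac12\big(F(x^{(0)})+F(x^{(1)})\big)=A^{-1}b$.

*Case 2: $\alpha\tau<-\|B\|$.* Take $b=0$, $x^{(0)}=0$ and $y^{(0)}\ne0$, and compare this orbit with the zero orbit. All four terms on the right of (11) are nonnegative, so

$$V_k\le V_0\le(\nu\|B\|/\alpha+\tau)\|y^{(0)}\|^2<0.$$

Suppose that the orbit converges. Its limit is $(x,|x|)$ with $Ax=B|x|$, and $v_k\to\alpha x$. Hence $\alpha x^{\mathrm T}A^{-1}x<|\tau|\|x\|^2$, and in particular $x\ne0$. Also $x^{\mathrm T}Ax\le\|B\|\|x\|^2$. By the Cauchy–Schwarz inequality,

$$\|x\|^4\le(x^{\mathrm T}A^{-1}x)(x^{\mathrm T}Ax)\le\frac{|\tau|\|B\|}{\alpha}\|x\|^4<\tau^2\|x\|^4.$$

This contradicts $-1<\tau<0$. ∎

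**Remark 3** Theorem 2 gives the exact parameter region for every LCP with symmetric positive semidefinite $M$, namely $\omega<2\alpha/(\alpha+\|M-I\|)$. For every AVE with symmetric $A$ and $\lambda_{\min}(A)\ge1$, the exact region is $\omega<2\alpha/(\alpha+1)$, which does not depend on $A$.

## 4 Convergence factor and optimal parameters of the FPI-SS method

For symmetric $A$, the number $r_*$ is determined on the real axis.

**Lemma 5** *If $A$ is symmetric and $z\in\Sigma$, then $|z|\in\Sigma$ or $-|z|\in\Sigma$.*

*Proof* Choose $v\ne0$ with $\|P(z)^{\mathrm H}v\|\le2\omega|z|\|B^{\mathrm T}v\|$. Let $\hat v_j$ be the coordinates of $v$ in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_j$. Then

$$\|P(\zeta)^{\mathrm H}v\|^2=|\zeta-p|^2\cdot\sum_j|\zeta(\alpha+\lambda_j)-(\alpha-\lambda_j)|^2|\hat v_j|^2.$$

On the circle $|\zeta|=|z|$, both factors are nonnegative affine functions of $\operatorname{Re}\zeta\in[-|z|,|z|]$. Their geometric mean is concave, so it attains its minimum at an endpoint. Hence $v^{\mathrm H}W(\zeta)v\le0$ for $\zeta=|z|$ or $\zeta=-|z|$. ∎

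**Theorem 3** *Let $A$ and $B$ be symmetric with $AB=BA$. Let $(\lambda_j,\mu_j)$ be their eigenvalues on a common orthonormal eigenbasis, and put*

$$c_j=\frac{\alpha-\lambda_j}{\alpha+\lambda_j},\qquad t_j=|1-\omega+c_j|+\frac{2\omega|\mu_j|}{|\alpha+\lambda_j|}.$$

*Then*

$$\mathcal R(\alpha,\omega)=r_*=\max_j\frac{t_j+\sqrt{t_j^2-4(1-\omega)c_j}}{2}.\tag{15}$$

*Proof* Let $r'$ be the largest modulus of a zero of $\det(P(z)\pm2\omega zB)$, over both signs. Lemmas 1 and 2 give $r'\le\mathcal R\le r_*$. By Lemma 5, there is a real $z_0\in\Sigma$ with $|z_0|=r_*$. The matrix

$$W(z_0)=\big(P(z_0)-2\omega z_0B\big)\big(P(z_0)+2\omega z_0B\big)$$

is singular, so $r_*\le r'$.

The zeros in question are the roots of

$$z^2-\Big(p+c_j\pm\frac{2\omega\mu_j}{\alpha+\lambda_j}\Big)z+pc_j.$$

The largest root modulus of a real quadratic $z^2-tz+d$ is a nondecreasing function of $|t|$. Here the larger value of $|t|$ is $t_j$, and $t_j^2\ge(p+c_j)^2\ge4pc_j$. This gives (15). ∎

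When (15) is less than $1$, Lemma 1 shows that an actual orbit converges at exactly this rate. We now minimize over both parameters.

**Theorem 4** *Let $A$ be SPD with extreme eigenvalues $\lambda_1\le\lambda_n$. Let $B\in\mathbb R^{n\times n}$ satisfy $0<\nu<1$, and write $\sigma=\|B\|$. Define*

$$\alpha_0=\sqrt{\lambda_1\big(\sigma+(1-\nu)\lambda_n\big)},\qquad \varepsilon_0=\frac{\alpha_0-\sqrt{\nu\lambda_1\sigma}}{\lambda_n+\sigma},\qquad \kappa=\sqrt{\frac{\sigma}{\nu\lambda_1}},$$

$$\omega_0=\frac{2(1+\kappa\varepsilon_0)}{(1+\kappa)(1+\varepsilon_0)},\qquad r_0=\frac{1-\varepsilon_0}{1+\varepsilon_0}.$$

(1) *We have $\mathcal R(\alpha_0,\omega_0)\le r_0<1$.*

(2) *Suppose also that $B$ is symmetric and commutes with $A$, and that the pairs $(\lambda_j,|\mu_j|)$ include $(\lambda_1,\nu\lambda_1)$ and $(\lambda_n,\sigma)$. Then $(\alpha_0,\omega_0)$ is the unique minimizer of $\mathcal R$, and the minimum is $r_0$.*

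*Proof* The function

$$\varphi(\varepsilon)=\lambda_n\varepsilon^2+\big(\sqrt{\nu\lambda_1}+\varepsilon\sqrt\sigma\big)^2$$

is strictly increasing for $\varepsilon\ge0$, and $\varphi(0)<\lambda_1<\varphi(1)$. The positive root of $\varphi(\varepsilon)=\lambda_1$ is $\varepsilon_0$, so $0<\varepsilon_0<1$.

For $\varepsilon\in(0,1)$ put $r=(1-\varepsilon)/(1+\varepsilon)$. The inequality $r>\max\{|p|,\rho(C)\}$ is equivalent to

$$\varepsilon<\tau<1/\varepsilon,\qquad \varepsilon\lambda_n<\alpha<\lambda_1/\varepsilon.\tag{16}$$

Under (16), formula (10) with $s=-\varepsilon$ and $s=-1/\varepsilon$ gives

$$G(r)=X(A-\alpha\varepsilon I)^{-1}B,\qquad G(-r)=-Y(\alpha I-\varepsilon A)^{-1}B,\tag{17}$$

where

$$X=\frac{1-\varepsilon^2}{1-\tau\varepsilon}>0,\qquad Y=\frac{1-\varepsilon^2}{\tau-\varepsilon}>0,\qquad \frac1X+\frac\varepsilon Y=1.$$

(1) Take $(\alpha,\omega,\varepsilon)=(\alpha_0,\omega_0,\varepsilon_0)$. Then $\tau=(\kappa+\varepsilon)/(1+\kappa\varepsilon)$. Using $\varphi(\varepsilon)=\lambda_1$, we find

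$$X=1+\kappa\varepsilon,\qquad Y=\varepsilon+\kappa^{-1},\qquad \lambda_1-\alpha\varepsilon=\nu\lambda_1X,\qquad \alpha-\varepsilon\lambda_n=\sigma Y.$$

These four numbers are positive, so (16) holds. By (17),

$$\|G(r)\|\le X\,\|(I-\alpha\varepsilon A^{-1})^{-1}\|\,\nu=1,\qquad \|G(-r)\|\le\frac{Y\sigma}{\alpha-\varepsilon\lambda_n}=1.$$

For $c\in\operatorname{sp}(C)$ let $\psi_c(z)=(z-p)(z-c)/z$. For real $z$ with $|z|\ge r$, this function has the sign of $z$, and its derivative $1-pc/z^2$ is positive.

Now let $z$ be real with $|z|>r$, and put $z'=r\operatorname{sgn}z$. By (9), $G(z)=DG(z')$, where $D$ is symmetric with eigenvalues $\psi_c(z')/\psi_c(z)\in(0,1)$. Hence $\|G(z)\|<1$. Lemmas 5 and 2 give $\mathcal R\le r_*\le r_0$.

(2) Let $(\alpha,\omega)$ satisfy $r:=\mathcal R(\alpha,\omega)<1$. The $j$th term of (15) exceeds $\max\{|p|,|c_j|\}$ whenever $\mu_j\ne0$. Applying this to the two given pairs shows that $r>\max\{|p|,\rho(C)\}$. So (16) holds with $\varepsilon=(1-r)/(1+r)$.

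Since $r=r_*$, continuity gives $\|G(\pm r)\|\le1$. Evaluating (17) on the two corresponding eigenvectors yields

$$\nu\lambda_1X\le\lambda_1-\alpha\varepsilon,\qquad \sigma Y\le\alpha-\varepsilon\lambda_n.\tag{18}$$

Eliminate $\alpha$ and use the Cauchy–Schwarz inequality:

$$\lambda_1\ge\lambda_n\varepsilon^2+(\nu\lambda_1X+\varepsilon\sigma Y)\Big(\frac1X+\frac\varepsilon Y\Big)\ge\varphi(\varepsilon).$$

Thus $\varepsilon\le\varepsilon_0$, that is, $r\ge r_0$. If $r=r_0$, equality in the Cauchy–Schwarz step forces $X/Y=\kappa$, which gives $\omega=\omega_0$. Equality in (18) then gives $\alpha=\alpha_0$. ∎

**Remark 4** We always have $\nu\lambda_1\le\sigma\le\nu\lambda_n$. Hence the pair $\operatorname{diag}(\lambda_1,\lambda_n)$, $\operatorname{diag}(\nu\lambda_1,\sigma)$ has the same four quantities $\lambda_1,\lambda_n,\nu,\sigma$, and it satisfies the assumptions of part (2). So no parameter rule based on these four quantities can guarantee a factor below $r_0$.

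**Corollary 2**

(1) *For the AVE (2) with $A$ symmetric and $\lambda_1>1$, the unique minimizer of $\mathcal R$ and its minimum are*

$$\omega=1,\qquad \alpha=\sqrt{\lambda_1\lambda_n+\lambda_1-\lambda_n},\qquad \mathcal R=\frac{\lambda_n+2-\alpha}{\lambda_n+\alpha}.$$

(2) *Let $A=M+I$ and $B=M-I$, where $M\ne I$ is SPD with extreme eigenvalues $\ell_1\le\ell_n$. If $\ell_1\ell_n\le1$ and $\ell_1+\ell_n\ge2$, then $(\alpha_0,\omega_0)$ is the unique minimizer. These inequalities hold when the LCP is scaled so that $\ell_1\ell_n=1$.*

(3) *For $M$ as in (2) but with $\ell_1\ge1$ in place of those inequalities, the choice $(\alpha,\omega)=(\ell_n+1,1)$ is optimal, and $\mathcal R=(\ell_n-1)/(\ell_n+1)$.*

*Proof* For (1), apply Theorem 4(2) with $\sigma=\nu\lambda_1=1$. In (2), the inequalities imply that $|\ell-1|/(\ell+1)$ is largest on $[\ell_1,\ell_n]$ at $\ell_1$, and that $|\ell-1|$ is largest at $\ell_n$. So Theorem 4(2) applies again.

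For (3), formula (15) gives

$$\mathcal R=\max_j\Big(1-\frac4{\alpha+\lambda_j}\Big)=\frac{\ell_n-1}{\ell_n+1}=\nu.$$

Now consider any parameters with $\mathcal R=r_*<1$, and let $r_*<r<1$. The function $zG(z)$ is analytic on $|z|\ge r$, including infinity. The maximum principle gives $\nu=\|G(1)\|\le r$. Hence $\mathcal R\ge\nu$. ∎

**Remark 5** Under-relaxation can change the order of the convergence rate. In Corollary 2(2), let $\ell_1\ell_n=1$ and $\ell_n\to\infty$. Then $1-r_0\sim2\ell_n^{-3/2}$. With $\omega=1$, convergence requires $\alpha>\ell_n-1$, and (15) then gives

$$1-\mathcal R\le\frac{4\ell_1}{\alpha+1+\ell_1}\le4\ell_n^{-2}.$$

On the other hand, the last step of the preceding proof applies to all commuting symmetric pairs with $\nu<1$. For these pairs the worst-case factor is never below the Picard factor $\nu$.

## 5 Examples

The values in this section come from the formulas above. No numerical experiments are reported.

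**Example 1** The two test problems of [7] are LCPs with

$$M=I\otimes T+T\otimes I+\eta I,\qquad T\in\mathbb R^{m\times m},\qquad \eta\in\{1,4\}.$$

In the first, $T=\operatorname{tridiag}(-1,2,-1)$. In the second, $T=\operatorname{tridiag}(-1.5,2,-0.5)$.

For a positive diagonal matrix $D$, the substitution $(x,y)=(D\hat x,D\hat y)$ turns (6) into the same iteration for $(D^{-1}AD,D^{-1}BD,D^{-1}b)$. Taking $D=D_0\otimes D_0$ with $D_0=\operatorname{diag}(3^{j/2})$ makes the second problem symmetric. The results for symmetric matrices therefore apply to both problems.

Let $h=4\cos\frac{\pi}{m+1}$ for the first problem and $h=2\sqrt3\cos\frac\pi{m+1}$ for the second. In the symmetric form,

$$\lambda_1=\eta+5-h,\qquad \lambda_n=\eta+5+h,\qquad \sigma=\eta+3+h.$$

*Conditions (3) and (4) hold for no parameters when $m\ge3$.* Bounding norms below by spectral radii gives

$$\beta\ge\frac{2\sigma}{\alpha+\lambda_n},\qquad \delta\ge\max\Big\{\frac{\lambda_n-\alpha}{\lambda_n+\alpha},\ \frac{\alpha-\lambda_1}{\alpha+\lambda_1}\Big\}.$$

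So $\delta+\beta<1$ would imply $\alpha>\sigma$ and $\alpha(\sigma-\lambda_1)<2\lambda_1$. But $\sigma-\lambda_1=2h-2>2$, which leads to the contradiction $\alpha<\lambda_1<\sigma<\alpha$.

By Theorem 2, the method converges for all right-hand sides and all initial vectors exactly when $\omega<2\alpha/(\alpha+\sigma)$. Corollary 2(3) gives optimal parameters. Table 1 lists the limiting values as $m\to\infty$.

**Table 1** Exact regions and optimal parameters for Example 1 as $m\to\infty$

| Problem | $\eta$ | Region (4) | Exact region | Optimal $(\alpha,\omega)$ | Minimal $\mathcal R$ |
|---|---|---|---|---|---|
| First | 1 | empty | $\omega<2\alpha/(\alpha+8)$ | $(10,1)$ | 0.800 |
| First | 4 | empty | $\omega<2\alpha/(\alpha+11)$ | $(13,1)$ | 0.846 |
| Second | 1 | empty | $\omega<2\alpha/(\alpha+7.464)$ | $(9.464,1)$ | 0.789 |
| Second | 4 | empty | $\omega<2\alpha/(\alpha+10.464)$ | $(12.464,1)$ | 0.840 |

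The FPI-SS parameters in Tables 1–4 of [7] were tuned for one right-hand side and zero initial vectors. All of them have $1<\omega<2$ and $\alpha<\sigma$, so they lie outside the exact region. By Theorem 2(2), each of them produces an orbit of period two for a suitable right-hand side and starting point.

**Example 2** The symmetry of $A$ cannot be dropped from Theorem 2(1). Let

$$A=\begin{pmatrix}2.5&8.5\\-8.5&2.5\end{pmatrix},\qquad B=I,\qquad \alpha=3,\qquad \omega=\frac43.$$

Then $A$ is positive definite, $\nu<1$, and (5) holds. Here $\tau=1/2$, and $A$ has the eigenvalue $\lambda=2.5-8.5\mathrm i$. For $s=2\mathrm i$,

$$\frac{1-s^2}{1+\tau s}=2.5-2.5\mathrm i=\lambda+\alpha s.$$

By (10), $G(z)$ has the eigenvalue $1$ at $z=(1+2\mathrm i)/(1-2\mathrm i)$. Since $|z|=1$ and $z\neq1$, Lemma 1 gives an orbit that does not converge.

## 6 Conclusion

We replaced the requirement $\delta+\beta<1$ for the FPI-SS method by positive stability of $A$ and $\|A^{-1}B\|<1$. Under these assumptions every shift is admissible, and the range of $\omega$ is best possible in the sense of Remark 2. For SPD $A$ and symmetric $B$ with $\|A^{-1}B\|\le1$, the exact convergence region is $\omega<2\alpha/(\alpha+\|B\|)$, and uniqueness of the solution is not needed. We also found the exact worst-case factor for commuting symmetric pairs, and its minimizers for the classes in Theorem 4(2) and Corollary 2.

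For an individual nonsymmetric pair, we have proved only that (13) is sufficient. The exact region for a general such pair, and the exact factor for noncommuting symmetric pairs, are not determined here.
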